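# AI-Assisted Decision Making with Unknown Patience

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that chooses which features a human sees also determines what the human learns. In the model of Noti, Donahue, Kleinberg and Oren, an impatient algorithm keeps to features the human already understands, while a patient one teaches more informative features. The selection that is optimal for one discount factor can be arbitrarily bad for another. We ask whether a single sequence of selections can serve every level of patience at once.

We show that it can, and we determine the exact cost. For every number of features, budget and learning curve, one sequence has loss within the golden ratio of the optimum for all discount factors simultaneously. With randomization the factor is $1.4776\ldots$. If the sequence must serve every nonincreasing discount function, the factors are $2$ and $e/(e-1)$. All four constants are optimal. The main construction is a greedy teaching order that depends on neither the algorithm's patience nor the human's speed of learning. Independence of the features is essential: when their covariance has condition number $\kappa$, the best factor is $\Theta(\kappa)$, or $\Theta(\kappa/\log\kappa)$ with randomization.

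## 1 Introduction

Consider a hospital system that tells a doctor which tests to order. Some tests are familiar to her. Others reveal more, but she will misread them until she has had practice. Whether that practice is worthwhile depends on how much the future counts.

Noti, Donahue, Kleinberg and Oren [14] call this the *fixed vs. growth mindset* tradeoff. They show that for each discount factor $\delta$ it is optimal to select the same tests forever, and that this set becomes more informative as $\delta$ grows.

Using their result requires a value of $\delta$, and there may be no single right value. The hospital may not know whether the doctor will stay for a month or a decade. Its patients and its training program may also weigh the future differently. A wrong value can be very costly. Never teaching a test is arbitrarily bad for a patient designer, and teaching it at once can be arbitrarily bad for an impatient one.

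**The Price of Unknown Patience.** We ask for the smallest $c$ such that one sequence of selections has at most $c$ times the optimal loss for *every* $\delta$. This number measures how severe the tradeoff is. If it is small, then designers with opposite time preferences can agree on a plan.

With one feature, the question resembles ski rental: the algorithm should wait for a while and then teach. The difficulty comes from the budget. When only $k$ features can be shown, the optimal sets for different $\delta$ need not be nested. A sequence that serves all of them must sometimes teach a feature and later abandon it. In general rent-or-buy problems, abandoned investments raise the best ratio from $2$ to $4$. We show that in this model they do not raise the worst-case ratio at all.

**Model Summary.** A human predicts a linear function of $n$ independent features. In each round the algorithm shows at most $k$ of them. A hidden feature contributes its *informativeness* to the mean squared error. A shown feature contributes the human's current *divergence* from its true coefficient, which shrinks with use. The algorithm knows the instance, but not how rounds will be weighted.

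**Example.** Take the two-feature example of [14], with true coefficients $(1,0.4)$, initial beliefs $(-0.5,0.75)$ and $k=1$. Suppose the human learns a coefficient after using it once.

| Sequence | Round 0 | Round 1 | Later rounds | Worst ratio over $\delta$ |
|---|---|---|---|---|
| Always feature 1 | 2.41 | 0.16 | 0.16 | about 2.15 |
| Always feature 2 | 1.1225 | 1 | 1 | 6.25 |
| Feature 2 once, then feature 1 | 1.1225 | 2.41 | 0.16 | below 1.21 |

For each $\delta$, one of the first two sequences is optimal. The third is never optimal, but it is always close. It is the sequence that our deterministic algorithm produces.

**Summary of Analytical Results.** Let $\sigma=0.4776\ldots$ be the positive solution of $\sigma^2e^{1+\sigma}=1$. We prove matching upper and lower bounds on the worst-case price in each of the following settings.

| Features | One sequence must serve | Deterministic | Randomized |
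|---|---|---|---|
| Independent | every discount factor | $(1+\sqrt5)/2$ | $1+\sigma$ |
| Independent | every horizon | $2$ | $e/(e-1)$ |
| Condition number $\kappa$ | either of these | $\Theta(\kappa)$ | $\Theta(\kappa/\log\kappa)$ |

A guarantee for every horizon extends to every summable nonincreasing discount function, including present-biased ones.

Section 4 treats a single feature and gives the lower bounds in the first two rows. Section 5 proves the upper bounds for all $n$ and $k$. Its main tool is the *ladder*, a greedy order in which each new feature displaces the least informative feature in use. The ladder lags behind the optimal sets, but a displaced feature remains in the loss forever, and this unavoidable loss pays for the lag.

Section 6 proves the last row. It also shows that if the human imputes hidden features, the price is unbounded under arbitrarily weak correlation.

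## 2 Related Literature

Our model is that of Noti et al. [14]. They study errors in the coefficients and in the learning curve, but the algorithm is always given $\delta$. Guan, Raman and Fang [5] add correlated features and a human who imputes hidden values. They show that stationary sequences can then be arbitrarily bad and that optimization is NP-hard, again for a given $\delta$. For a known finite horizon, the optimality of a constant selection is known for improving bandits [7] and their additive combinatorial version [15]. Goel, Khanna and Null [4] study policies that approximate all discount factors at once, for reward maximization in Bayesian bandits.

Technically, the closest work is on ski rental, whose optimal ratios are $2$ and $e/(e-1)$ [9, 10]. These ratios persist with many options if earlier purchases count toward later ones [8, 12]. If every purchase is paid in full, they become $4$ [3, 13] and $e$ [1, 12]. With $k=1$ and one-step learning, our problem is of the second kind, so those results give $4$ and $e$. We obtain the smaller ratios, and we do so for every budget and learning curve. We borrow the lower-envelope rule from [8] and the decomposition of the optimum into two-option problems from [12]. Zhang and Conitzer [16] obtain $2$ and $e/(e-1)$ for combinatorial ski rental under submodularity-type assumptions on the costs. Under a budget, our rent is instead supermodular in the set of unlearned features.

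Finally, an unknown discount factor can be read as a geometric horizon with an unknown parameter. Lim and Agarwal [11] choose a waiting threshold for exponential and uniform horizons of unknown scale, against a benchmark that knows the realized horizon. Our benchmark knows only the parameter. This is in the spirit of prior-independent design, which Hartline, Johnsen and Shah [6] study for ski rental with i.i.d. inputs.

## 3 Model and Preliminaries

### 3.1 The Human

The outcome is $\sum_i a_ix_i$, where the $x_i$ are independent with mean zero and variance one. Zero and tied coefficients are allowed. In round $t=0,1,\ldots$ the human sees a set $A_t$ and predicts $\sum_{i\in A_t}h_{i,t}x_i$. Write
$$\alpha_i=a_i^2,\qquad d_i=(a_i-h_{i,0})^2,\qquad R(A)=\sum_{i\notin A}\alpha_i,\qquad D(A)=\sum_{i\in A}d_i .$$

Let $m_i(t)$ count the rounds before $t$ in which $i$ was shown. As in [14], $(a_i-h_{i,t})^2=d_i\phi(m_i(t))$, where $\phi$ is nonincreasing, $\phi(0)=1$ and $\phi(m)\to0$. The loss in round $t$ is therefore
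$$MSE_t=R(A_t)+\sum_{i\in A_t}d_i\,\phi(m_i(t)).$$
An error in the intercept would add the same constant to every round, which only improves our upper bounds. *One-step learning* means $\phi(1)=0$.

We use two summaries of the learning curve:
$$\Phi(T)=\sum_{m<T}\phi(m),\qquad \lambda(\delta)=(1-\delta)\sum_{m\ge0}\delta^m\phi(m)=1-\sum_{m\ge1}\delta^m\big(\phi(m-1)-\phi(m)\big).$$
Interpolated linearly, $\Phi$ is concave and nondecreasing, with $\Phi(0)=0$ and $\Phi(T)/T\to0$. The function $\lambda$ decreases continuously and strictly from $1$ to $0$, and $\lambda(\delta)/(1-\delta)$ is nondecreasing.

### 3.2 The Algorithm

A set is *feasible* if it has at most $k$ features, where $k\ge1$. The algorithm chooses a sequence of feasible sets. For $\delta\in(0,1)$ and integers $T\ge1$, let
$$L_\delta=(1-\delta)\sum_t\delta^tMSE_t,\qquad L_T=\sum_{t<T}MSE_t,$$
and let $\mathrm{OPT}_\delta$ and $\mathrm{OPT}_T$ be their minima over all sequences.

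**Definition 3.1.** The *price of unknown patience* of an instance is the infimum of all $c$ for which some sequence has $L_\delta\le c\,\mathrm{OPT}_\delta$ for every $\delta$. The *price of an unknown horizon* is defined in the same way using $L_T$. The randomized prices allow a random sequence and use its expected loss.

For summable nonincreasing weights $w_t\geq 0$ we have $\sum_tw_tMSE_t=\sum_{T\ge1}(w_{T-1}-w_T)L_T$. So a guarantee for every horizon holds for all such weights, and in particular for every $\delta$.

The benchmarks are known [14, 15]. We include a short proof that covers both.

**Claim 3.2.** With minima over feasible sets,
$$\mathrm{OPT}_\delta=\min_A\{R(A)+\lambda(\delta)D(A)\},\qquad \mathrm{OPT}_T=\min_A\{T\,R(A)+\Phi(T)D(A)\}.$$

*Proof.* Stationary sequences attain these values. Conversely, suppose a feature is shown in rounds $t_0<t_1<\cdots$. The distribution on $m$ proportional to $\delta^{t_m}$ has hazard rate at least $1-\delta$, so it is stochastically dominated by the geometric distribution. Hence $\sum_m\delta^{t_m}\phi(m)\ge\lambda(\delta)\sum_m\delta^{t_m}$. It follows that $L_\delta$ is at least a weighted average of the numbers $R(A_t)+\lambda(\delta)D(A_t)$. For $L_T$, argue in the same way using $\Phi(m)\ge m\Phi(T)/T$ for $m\le T$. ∎

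## 4 Warm-up: A Single Feature

Consider one feature with informativeness $1$ and divergence $p$. If it is shown from round $\tau\in\{0,1,\ldots,\infty\}$ onward, the losses are
$$u_\delta(p,\tau)=1+\big(p\lambda(\delta)-1\big)\delta^\tau,\qquad u_T(p,\tau)=\min(\tau,T)+p\,\Phi\big((T-\tau)^+\big).$$

For $p>1$, let $\delta_p$ solve $p\lambda(\delta_p)=1$ and put $H(p)=1/(1-\delta_p)$. This is the expected length of an interaction in which teaching just breaks even. For $p\le1$ put $H(p)=0$.

Let $\gamma=(\sqrt5-1)/2$, so that $1/\gamma=1+\gamma$. Our two rules wait for a fixed fraction of the break-even time:
$$\tau_\gamma(p)=\lfloor\gamma H(p)\rfloor,\qquad \tau_\sigma(p)=\lfloor\sigma H(p)+Z\rfloor,\quad Z\text{ uniform on }[0,1).$$

To bound their losses, define $G_s(x)=(1+s)x-sx^2$ for $0\le x\le1$ and $s\in\{\gamma,\sigma\}$. For $x>1$ define
$$G_\gamma(x)=\min(x,1+\gamma),\qquad G_\sigma(x)=\begin{cases}1+(x-1)e^{-\sigma x}&x\le1+1/\sigma,\\ 1+\sigma&x>1+1/\sigma.\end{cases}$$
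The function $(x-1)e^{-\sigma x}$ peaks at $x=1+1/\sigma$, with value $e^{-1-\sigma}/\sigma=\sigma$. So each $G_s$ is continuous and nondecreasing, and rises from $0$ to $1+s$.

**Lemma 4.1.** For $s\in\{\gamma,\sigma\}$ and all $p$ and $\delta$, we have $\mathbb E\,u_\delta(p,\tau_s(p))\le G_s(p\lambda(\delta))$.

*Proof.* Write $x=p\lambda(\delta)$, $H=H(p)$ and $\tau=\tau_s(p)$. Since $\lambda(\delta)/(1-\delta)$ is nondecreasing, we have $(1-\delta)H\le x$ when $x\le1$, and $(1-\delta)H\ge x$ when $x>1$.

Suppose $x\le1$. Both rules have $\mathbb E\tau\le sH$, so $\mathbb E\delta^\tau\ge1-(1-\delta)\mathbb E\tau\ge1-sx$. The expected loss is at most $1-(1-x)(1-sx)=G_s(x)$.

Suppose $x>1$ and $s=\sigma$. Let $j$ and $f$ be the integer and fractional parts of $\sigma H$. Then
$$\mathbb E\delta^\tau=\delta^j\big(1-f(1-\delta)\big)\le e^{-(1-\delta)\sigma H}\le e^{-\sigma x},$$
which gives the bound.

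Suppose $x>1$ and $s=\gamma$. The loss is at most $x$, so it remains to show that $(x-1)\delta^\tau\le\gamma$. With $K=(\tau+1)/\gamma>H$, we have $(x-1)\delta^\tau\le(K(1-\delta)-1)\delta^\tau$. If $\tau=0$, this is at most $1/\gamma-1=\gamma$. If $\tau\ge1$, its maximum over $\delta$ is
$$\frac1\gamma\Big(1-\frac{\gamma}{\tau+1}\Big)^{\tau+1}\Big(\frac{\tau}{\tau+1}\Big)^{\tau}\le\frac{e^{-\gamma}}{2\gamma}<\gamma.\qquad∎$$

For horizons we need a version of randomized ski rental in which the benchmark pays only a fraction $y$ of our learning cost. Let $C=e/(e-1)$.

**Lemma 4.2.** For all $p\ge0$ and $y\in(0,1]$ there is a random $\tau$ such that, for every $T$,
$$\mathbb E\,u_T(p,\tau)\le C\min\{T,\,yp\,\Phi(T)\}+(C-1)\,T\ln(1/y).$$

*Proof.* Let $B\geq0$ be the largest solution of $B=yp\,\Phi(B)$, and write $M_T=\min\{T,yp\,\Phi(T)\}$. By concavity, $M_T=T$ for $T\le B$, and $M_T=yp\,\Phi(T)\ge B$ for $T>B$.

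Let $V$ have density $ye^{yv}/(e^y-1)$ on $[0,1]$. Differentiating in $\zeta$ verifies that
$$\mathbb E\big[\min(V,\zeta)+\mathbf 1\{V<\zeta\}/y\big]=\frac{\zeta}{1-e^{-y}}\qquad(0\le\zeta\le1).$$
Put $\tau'=\lfloor BV\rfloor$. If $T\le B$, then $p\,\Phi(T)\le B/y$. With $\zeta=T/B$, this gives $u_T(p,\tau')\le B\,[\min(V,\zeta)+\mathbf 1\{V<\zeta\}/y]$. If $T>B$, then $u_T(p,\tau')\le M_T(V+1/y)$. In both cases $\mathbb E\,u_T(p,\tau')\le M_T/(1-e^{-y})$.

Take $\tau=\tau'$ with probability $C(1-e^{-y})$, and $\tau=\infty$ otherwise. The second choice costs $T$. Since $xe^{-x}\le1/e$ and $C/e=C-1$, its probability is
$$C\int_y^1e^{-x}\,dx\le(C-1)\ln(1/y).\qquad∎$$

**Proposition 4.3.** Over instances with one feature and one-step learning, the worst-case price of unknown patience is at least $1+\gamma$, or $1+\sigma$ with randomization. The worst-case price of an unknown horizon is at least $2$, or $C$ with randomization.

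*Proof.* Here $\lambda(\delta)=1-\delta$. Once the feature has been shown it is best to keep showing it, so a sequence is described by $\tau$. For horizons this is exactly ski rental with purchase price $p$, and the classical lower bounds $2$ and $C$ apply as $p\to\infty$ [9, 10].

For discount factors, the ratio tends to $1+\tau/p$ as $\delta\to1$. Take $p=1+\gamma$. If $\tau\ge1$, this limit is at least $1+\gamma$. If $\tau=0$, the ratio tends to $p=1+\gamma$ as $\delta\to0$.

Now let $\tau$ be random, with ratio at most $1+\sigma$ for every $\delta$. Letting $\delta\to1$ gives $\mathbb E\tau\le\sigma p$ by Fatou's lemma. For large $p$, set $\delta=1-(1+1/\sigma)/p$. By Jensen's inequality, the ratio at this $\delta$ is
$$1+\mathbb E\delta^\tau/\sigma\ \ge\ 1+\delta^{\sigma p}/\sigma.$$
As $p\to\infty$, the right side tends to $1+e^{-1-\sigma}/\sigma=1+\sigma$. ∎

## 5 Feature Selection with Unknown Patience

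With a budget, it is not enough to phase in the $k$ most informative features. Suppose $k=1$ and there are two almost equally informative features, of which the human understands only the weaker one. Ignoring that feature can cost a factor close to $2$ for small $\delta$. We must therefore decide which temporary features to use and when to replace them.

### 5.1 The Ladder

Start with $k$ empty slots. The *level* of a slot is the informativeness of its occupant, or $0$ if it is empty. Repeat the following steps.

1. Let $v$ be the lowest level. The *candidates* are the features not yet used that have $\alpha_i>v$. If there are none, stop.
2. Choose a candidate $i$ minimizing $d_i/(\alpha_i-v)$. Put it in a slot of level $v$, displacing any occupant.
3. Record the displaced level $v_i=v$, the *gain* $\Delta_i=\alpha_i-v$ and the *price* $p_i=d_i/\Delta_i$.

Let $U$ be the set of features used. For $i\notin U$, set $v_i=\alpha_i$ and $p_i=\infty$. Then
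$$v_i=\alpha_i-d_i/p_i\qquad\text{whenever }d_i>0.\tag{1}$$
The construction takes $O(n^2)$ arithmetic operations and does not involve $\phi$.

Let $N=\min_AR(A)$, taken over feasible sets. This is the loss per round that no amount of teaching can remove. Let
$$P(z)=\sum_{i\in U:\ p_i>z}\Delta_i$$
be the gain still outstanding at price $z$.

**Lemma 5.1.** We have $\sum_{i=1}^nv_i=N$. Moreover, for every $z>0$ and every feasible set $O$,
$$N+P(z)\le R(O)+\sum_{i\in O:\ p_i>z}\min(\alpha_i,\,d_i/z).\tag{2}$$

*Proof.* The lowest level never falls. So the set of candidates shrinks, each candidate's ratio is nondecreasing, and the recorded prices are nondecreasing. Also, a displaced feature never has informativeness above the current lowest level.

At termination, no feature outside the slots exceeds the lowest level. The final occupants therefore attain $N$. The sum $\sum_iv_i$ counts the informativeness of each displaced or unused feature exactly once, so it equals $N$.

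Now pause the construction after all steps of price at most $z$. Let $W$ be the set of occupants and $v$ the lowest level. Then $R(W)=N+P(z)$. A slot can be empty only if $v=0$, so
$$\sum_{i\in W}\alpha_i=kv+\sum_{i\in W}(\alpha_i-v)^+,\qquad \sum_{i\in O}\alpha_i\le kv+\sum_{i\in O}(\alpha_i-v)^+.$$
Hence $R(W)-R(O)\le\sum_{i\in O\setminus W}(\alpha_i-v)^+$. Any $i\notin W$ with $\alpha_i>v$ is a candidate at the next step, and that step has price above $z$. Thus $p_i>z$ and $\alpha_i-v\le\min(\alpha_i,d_i/z)$. ∎

To turn the ladder into a sequence, give each $i\in U$ a *release time* $\tau_i$. In each round, every slot shows the most informative released feature among those ever assigned to it, if there is one. We call this a *ladder sequence*. The release times need not respect the order of the ladder.

**Lemma 5.2.** Every ladder sequence satisfies
$$L_\delta\le N+\sum_{i\in U}\Delta_i\,u_\delta(p_i,\tau_i),\qquad L_T\le NT+\sum_{i\in U}\Delta_i\,u_T(p_i,\tau_i).$$

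*Proof.* The informativeness of a used feature is the sum of the gains in its slot up to and including its own. So $R(A_t)\le N+\sum_{i\in U:\tau_i>t}\Delta_i$. If $i$ is shown in round $t$, it has been shown in every round since $\tau_i$, and its error is $\Delta_ip_i\phi(t-\tau_i)$. Summing over rounds gives both bounds. ∎

### 5.2 One Sequence for Every Discount Factor

We need one property of the functions $G_s$. It is proved by elementary calculus in Appendix A.

**Lemma 5.3.** For $s\in\{\gamma,\sigma\}$, $0<c\le1$ and $c\le X\le\infty$,
$$\frac{G_s(c)}{c}+\int_c^X\frac{G_s'(x)}{x}\,dx\ \le\ 1+s+s\Big(\frac1c-\frac1X\Big).$$

**Theorem 5.4.** For $s\in\{\gamma,\sigma\}$, the ladder sequence with release times $\tau_i=\tau_s(p_i)$ satisfies
$$\mathbb E\,L_\delta\le(1+s)\,\mathrm{OPT}_\delta\qquad\text{for every }\delta\in(0,1).$$
Consequently, the worst-case price of unknown patience is exactly $(1+\sqrt5)/2$, and exactly $1+\sigma$ with randomization.

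*Proof.* Fix $\delta$, write $\lambda=\lambda(\delta)$ and $G=G_s$, and let $O$ minimize $R(O)+\lambda D(O)$. By Lemmas 5.2 and 4.1,
$$\mathbb E\,L_\delta\le N+\sum_{i\in U}\Delta_iG(\lambda p_i)=N+\int_0^\infty G'(x)\,P(x/\lambda)\,dx.$$
Since $G'\ge0$ and $\int_0^\infty G'=1+s$, inequality (2) gives
$$\mathbb E\,L_\delta\le N+(1+s)\big(R(O)-N\big)+\sum_{i\in O}I_i,\qquad I_i=\int_0^{\lambda p_i}G'(x)\min\Big(\alpha_i,\frac{\lambda d_i}{x}\Big)dx.$$

We claim that $I_i\le(1+s)\lambda d_i+sv_i$. If $d_i=0$, then $I_i=0$. Otherwise put $c=\lambda d_i/\alpha_i$ and $X=\lambda p_i\ge c$. We have $0<c\le1$, because removing $i$ does not improve $O$. By (1), $v_i=\lambda d_i(1/c-1/X)$. So Lemma 5.3 yields
$$I_i=\lambda d_i\Big(\frac{G(c)}{c}+\int_c^X\frac{G'(x)}{x}\,dx\Big)\le(1+s)\lambda d_i+sv_i.$$

Summing, and using $\sum_iv_i=N$, we obtain
$$\mathbb E\,L_\delta\le N+(1+s)\big(R(O)-N\big)+(1+s)\lambda D(O)+sN=(1+s)\,\mathrm{OPT}_\delta.$$
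Proposition 4.3 gives the matching lower bounds. ∎

### 5.3 One Sequence for Every Horizon

For horizons we compare the ladder with all the optimal sets at once. Let $\Psi(z)=\min_A\{zR(A)+D(A)\}$, let $O_z$ be a feasible minimizer, and put $Q(z)=R(O_z)-N$. The function $\Psi$ is concave and piecewise linear, with $\Psi(0)=0$ and slope $N+Q(z)$.

The difference $P(z)-Q(z)$ is the amount by which the ladder lags behind the optimum at price $z$. On a logarithmic scale, the total lag is at most the unavoidable loss.

**Lemma 5.5.** $\displaystyle\int_0^\infty\big(P(z)-Q(z)\big)^+\,\frac{dz}{z}\le N.$

*Proof.* Every $i\in O_z$ has $d_i\le z\alpha_i$, since otherwise it could be removed. So (2) gives
$$P(z)-Q(z)\le\sum_{i:\ d_i,\alpha_i>0}\frac{d_i}{z}\,\mathbf 1\{d_i/\alpha_i\le z<p_i\}.$$
By (1), the $i$th term integrates against $dz/z$ to $\alpha_i-d_i/p_i=v_i$. These numbers sum to at most $N$. ∎

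**Theorem 5.6.** The worst-case price of an unknown horizon is exactly $e/(e-1)$ with randomization, attained by a ladder sequence. Without randomization it is exactly $2$.

*Proof.* The lower bounds are in Proposition 4.3.

*Randomized sequences.* Let $\Lambda=R(\emptyset)-N=\sum_{i\in U}\Delta_i$. Both $P$ and $Q$ are nonincreasing step functions with values in $[0,\Lambda]$, and both vanish for large $z$. For $\xi\in(0,\Lambda)$, let $p(\xi)$ be the length of $\{z>0:P(z)>\xi\}$, and let $\beta(\xi)$ be the length of $\{z>0:Q(z)>\xi\}$.

The interval $(0,\Lambda)$ splits into one subinterval for each $i\in U$, of length $\Delta_i$, on which $p(\xi)=p_i$. By Claim 3.2 and Fubini's theorem,
$$\mathrm{OPT}_T=\Phi(T)\,\Psi\big(T/\Phi(T)\big)=NT+\int_0^\Lambda\min\{T,\beta(\xi)\Phi(T)\}\,d\xi.$$

Set $y(\xi)=\min\{1,\beta(\xi)/p(\xi)\}$, with $y(\xi)=1$ if $p(\xi)=0$. Integrate $dz\,d\xi/z$ over the region $\{Q(z)\le\xi<P(z)\}$ in both orders. By Lemma 5.5,
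$$\int_0^\Lambda\ln\frac1{y(\xi)}\,d\xi=\int_0^\infty\big(P(z)-Q(z)\big)^+\frac{dz}{z}\le N.$$
In particular, $y>0$ almost everywhere.

For each $i\in U$, draw $\xi$ uniformly from its subinterval. Then draw $\tau_i$ from Lemma 4.2 with parameters $p_i$ and $y(\xi)$. Since $y(\xi)p(\xi)\le\beta(\xi)$, Lemma 5.2 gives
$$\mathbb E\,L_T\le NT+C\,(\mathrm{OPT}_T-NT)+(C-1)NT=C\,\mathrm{OPT}_T.$$

*Deterministic sequences.* Here the lower-envelope rule suffices. Let $A_t$ be an optimal stationary set for horizon $t+1$. Using $A_t$ for horizon $t$ shows that $R(A_t)\le\mathrm{OPT}_{t+1}-\mathrm{OPT}_t$, where $\mathrm{OPT}_0=0$. So hidden features cost at most $\mathrm{OPT}_T$ over the first $T$ rounds.

If $t<T$ is the last of these rounds in which $i$ is shown, then its total error is at most $d_i\Phi(t+1)$. By the optimality of $A_t$, this is at most $\alpha_i(t+1)$. So shown features cost at most $\sum_i\min\{d_i\Phi(T),\alpha_iT\}\le\mathrm{OPT}_T$. ∎

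## 6 Correlated Features

With correlated features, the human's errors can cancel. Correcting one error early may expose another, which can destroy a cheap way of teaching later. We show that this rules out any absolute constant.

Let the standardized features have a positive definite covariance matrix $\Sigma$, with extreme eigenvalues $\mu_{\min}$ and $\mu_{\max}$. The signs of the errors now matter. As in [5], we assume that beliefs do not overshoot:
$$a_i-h_{i,t}=(a_i-h_{i,0})\sqrt{\phi(m_i(t))}.$$

### 6.1 A Human Who Uses Only the Shown Features

With the prediction rule of Section 3, the loss in a round is $r^\top\Sigma r$. Here $r_i=a_i-h_{i,t}$ if $i$ is shown, and $r_i=a_i$ otherwise.

**Theorem 6.1.** Let $\kappa\ge2$. Over instances with $\mu_{\max}/\mu_{\min}\le\kappa$, the worst-case prices of unknown patience and of an unknown horizon are both $\Theta(\kappa)$. With randomization, both are $\Theta(\kappa/\log\kappa)$.

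*Proof.* It suffices to prove the upper bounds for horizons and the lower bounds for discount factors.

*Deterministic upper bound.* We have $\mu_{\min}\|r\|^2\le r^\top\Sigma r\le\mu_{\max}\|r\|^2$. So the deterministic sequence of Theorem 5.6, computed as if the features were independent, has ratio at most $2\kappa$.

*Randomized upper bound.* We use geometric budgets with a random offset, as in online bidding [2]. If $\mathrm{OPT}_1=0$, some stationary sequence has zero loss forever. Otherwise let $M_j=\kappa^{j+Z}\,\mathrm{OPT}_1$ for $j\ge0$, with $Z$ uniform on $[0,1)$.

Let $S_j$ be a longest sequence whose total undiscounted loss, starting from the initial beliefs, is at most $M_j$. If there are arbitrarily long ones, König's lemma provides an infinite one. Play $S_0,S_1,\ldots$ in consecutive phases.

Suppose feature $i$ was shown $n_i$ times before phase $j$. Compare the residual in phase $j$ with the residual of $S_j$ run from the initial beliefs. They differ only on shown features. When $i$ is shown after $m$ earlier uses within the phase, the squared difference in its coordinate is
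$$d_i\Big(\sqrt{\phi(m)}-\sqrt{\phi(m+n_i)}\Big)^2\le d_i\big(\phi(m)-\phi(m+n_i)\big).$$
Summed over $m$, this is at most $d_i\Phi(n_i)$. Since $\Phi$ is subadditive,
$$\sum_id_i\Phi(n_i)\le\sum_{l<j}\frac{M_l}{\mu_{\min}}\le\frac{M_j}{(\kappa-1)\mu_{\min}}.$$
Using $(r+r')^\top\Sigma(r+r')\le2r^\top\Sigma r+2\mu_{\max}\|r'\|^2$, phase $j$ costs at most $2M_j+2\kappa M_j/(\kappa-1)\le6M_j$.

Given $T$, let $j$ be the first index with $M_j\ge\mathrm{OPT}_T$. Then $S_j$ has length at least $T$, so $L_T\le\sum_{l\le j}6M_l\le12M_j$. The variable $\log_\kappa(M_j/\mathrm{OPT}_T)$ is uniform on $[0,1)$. Therefore
$$\mathbb E\,L_T\le\frac{12(\kappa-1)}{\ln\kappa}\,\mathrm{OPT}_T.$$

*Lower bounds.* We combine cancelling errors with widely separated time scales, the latter as in [1, 13]. We may assume $\kappa\ge648$. Set $\varepsilon^2=162/\kappa\le1/4$, and let $J=O(\log\kappa)$ be the least integer with $\varepsilon^24^J\ge1$.

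Take one-step learning, $k=n=2J$, independent standard normal variables $\omega_j,\omega_j'$, and a small $\eta>0$. For each $j\le J$ there are two features:

- $f_j=\omega_j$, with true coefficient $\eta^j$ and initial belief $\eta^j+2^j$;
- $g_j=\nu_j^{-1}\big(\sum_{i\le j}2^{i-j}\omega_i+\varepsilon\omega_j'\big)$, with true coefficient $0$ and initial belief $-2^j\nu_j$.

Here $\nu_j\in[1,\sqrt2]$ normalizes the variance. The triangular matrix $(2^{i-j})_{i\le j}$ has norm at most $2$. So, before normalization, the map from $(\omega,\omega')$ to the features has norm at most $3$, and its inverse has norm at most $3/\varepsilon$. Thus $\Sigma$ has condition number at most $2(9/\varepsilon)^2=\kappa$.

Call a feature *fresh* in the round in which it is first shown. In the prediction error, the coefficient of $\omega_i$ is
$$2^i\Big(\mathbf 1\{f_i\text{ fresh}\}-\#\{j\ge i:g_j\text{ fresh}\}\Big)-\eta^i\,\mathbf 1\{f_i\text{ hidden}\},\tag{3}$$
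and the coefficient of $\omega_j'$ is $-\varepsilon2^j\,\mathbf 1\{g_j\text{ fresh}\}$.

Let $\delta_j=1-\eta^{2j+1}$ and $\tilde L_j=\sum_t\delta_j^tMSE_t$. Always showing $\{f_1,\ldots,f_j,g_j\}$ gives $\tilde L_j=\varepsilon^24^j+O(\eta)$. Fix $\eta\le4^{-J}$ small enough that this is at most $2\varepsilon^24^j$ for every $j$.

We claim that every sequence has $\tilde L_j>4^j/9$ for some $j$. Suppose not, and let $t_j$ be the first round showing $f_j$. By (3), each earlier round costs at least $\eta^{2j}$, so $\tilde L_j\ge(1-\delta_j^{t_j})/\eta$. Hence $t_j$ is finite and $\delta_j^{t_j}\ge1/2$. It follows that
$$MSE_t\le\tfrac29\,4^j<4^{j-1}\qquad\text{for all }t\le t_j.\tag{4}$$

Let $l$ be the largest index of a feature shown up to and including round $t_1$. By (4), all these rounds cost less than $1$. If exactly one of $f_l$ and $g_l$ were fresh in one of them, then (3) with $i=l$ would give a loss of at least $4^l$. So both are fresh in the same round. That round costs at least $\varepsilon^24^l$, and therefore $l<J$.

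Now consider the first round showing a feature of index above $l$. It lies in $(t_1,t_{l+1}]$, so $f_l$ is not fresh. If some $g_j$ with $j>l$ is fresh, the coefficient of $\omega_l$ is at most $-2^l$. Otherwise some $f_j$ with $j>l$ is fresh, and the coefficient of $\omega_j$ is $2^j$. In either case the round costs at least $4^l$, contradicting (4) for $j=l+1$.

Thus every sequence has ratio at least $1/(18\varepsilon^2)=\Omega(\kappa)$ at one of $J$ fixed discount factors. Averaging over these factors, every random sequence has expected ratio $\Omega(\kappa/J)$ at one of them. ∎

### 6.2 A Human Who Imputes

In the model of Guan, Raman and Fang [5], the human predicts $h_t^\top\mathbb E[x\mid x_{A_t}]$. Errors on hidden features then affect the loss, and no bound in terms of $\Sigma$ is possible.

**Proposition 6.2.** Fix any $\rho\in(0,1/2]$. Take three standardized Gaussian features with $\Sigma_{12}=\Sigma_{23}=\rho$ and $\Sigma_{13}=0$, with $k=3$ and one-step learning. For a human who imputes, the randomized price of unknown patience is unbounded over coefficients and initial beliefs.

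*Proof.* Write $b=\Sigma(a-h_t)$. Showing $A$ costs $\mathrm{Var}(a^\top x\mid x_A)+b_A^\top\Sigma_{AA}^{-1}b_A$, which is at least $b_i^2$ for each $i\in A$. For large $E$, take
$$a=(1,0,0),\qquad a-h_0=\Big(-\rho E,\ E,\ \frac{1-(1-\rho^2)E}{\rho}\Big).$$
Initially $b=(0,1,b_3)$, where $b_3=(1-(1-2\rho^2)E)/\rho$. So in round $0$ the set $\{1\}$ costs nothing, and every other set costs at least $1$. Letting $\delta\to0$ shows that a random sequence with a finite ratio starts with $\{1\}$ almost surely.

After that round, $b=(\rho E,\,1+\rho^2E,\,b_3)$. The next nonempty set therefore costs $\Omega(\rho^4E^2)$, and each empty round costs $1$. In contrast, showing $\{1,2\}$ once and then $\{1\}$ forever has total loss $1/(1-\rho^2)$. Letting $\delta\to1$ gives a ratio of $\Omega(\rho^4E^2)$. ∎

## 7 Discussion

With independent features, a designer can avoid choosing between the fixed and growth mindsets at a cost of at most the golden ratio. The worst case is already present with one feature. The sequence that achieves this bound has a simple form: features arrive in order of learning cost per unit of added information, and a feature that is removed never returns. The human's learning curve sets the pace, but it does not affect the order. With correlated features the choice can be unavoidable, because a lesson that helps in the short run can make later lessons expensive.

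Our bounds concern the total prediction loss, and the proofs use the loss from hidden features in an essential way. They do not give the same factors for the improvement over showing no features. Theorem 5.4 and the randomized part of Theorem 5.6 also use the assumption of [14] that all features share one learning curve. We do not know whether their constants survive when features are learned at different speeds.

## Appendix A: Proof of Lemma 5.3

Let $q(x)=(xG_s'(x)-s)/x^2$. Since $G_s(c)/c=1+s-sc$, the lemma states that $\int_c^Xq\le sc$. It suffices to find $x_0\in(0,1)$ such that
$$\text{(i) }\ q\le-s\ \text{ on }(0,x_0],\qquad\qquad\text{(ii) }\int_0^\infty q^+\le sx_0.$$
Indeed, if $X\le x_0$, the integral is nonpositive. If $c\ge x_0$, it is at most $sx_0\le sc$. Otherwise it is at most $-s(x_0-c)+sx_0=sc$.

On $(0,1)$ we have $q(x)=(1+s)/x-2s-s/x^2$. So (i) holds whenever $x_0+1/x_0\ge1+1/s$. Maximizing over $1/x$ also gives
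$$q(x)\le\frac{(1+s)^2}{4s}-2s\qquad(0<x<1).\tag{5}$$

**The case $s=\gamma$.** Take $x_0=0.45$. Then $x_0+1/x_0>2.67>1+1/\gamma$, which gives (i). The right side of (5) is negative, and $q<0$ beyond $1+\gamma$. Hence
$$\int_0^\infty q^+=\int_1^{1+\gamma}\frac{x-\gamma}{x^2}\,dx=\ln(1+\gamma)-\frac{\gamma^2}{1+\gamma}<0.25<0.45\,\gamma.$$

**The case $s=\sigma$.** We use $0.477<\sigma<0.478$ and take $x_0=0.36$. Then $x_0+1/x_0>3.13>1+1/\sigma$, which gives (i). For (ii), consider four ranges.

- On $(0,0.45]$, the function $x^2q(x)=(1+\sigma)x-2\sigma x^2-\sigma$ is increasing, with final value $0.45-0.955\sigma<0$. So $q<0$.
- On $(0.45,1)$, inequality (5) gives $q<0.19$.
- On $(1,1.8)$, we have $xG_\sigma'(x)=x(1+\sigma-\sigma x)e^{-\sigma x}\le xe^{\sigma-2\sigma x}\le e^{\sigma-1}/(2\sigma)<0.622$. So $q(x)<0.145/x^2$.
- On $[1.8,\infty)$, the function $xG_\sigma'(x)$ is nonincreasing, because $1.8>(1+\sigma)/(2\sigma)$. Its value at $1.8$ is $1.8(1-0.8\sigma)e^{-1.8\sigma}<0.472<\sigma$. So $q<0$.

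Therefore
$$\int_0^\infty q^+\le0.19\cdot0.55+0.145\Big(1-\frac1{1.8}\Big)<0.17<0.36\,\sigma.\qquad∎$$
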